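\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,algorithm,algorithmic,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\spn}{span}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{How Much Curvature Is in a Sample?\\ Quadratic and Cubic Laws for Sketched Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods learn a metric from a few Hessian-vector products with each subsampled Hessian. We determine, up to logarithmic factors, how many samples this takes in dimension $d$ when each sample receives $q$ products and the samples have bounded kurtosis. If the products form a block sketch, as in stochastic block BFGS, then $d+d^2/q^2$ samples are necessary and sufficient to approximate the inverse Hessian within a constant factor. If the products are chosen one after another, the answer is $d+d^2/q^3$. Thus $d^{1/2}$ simultaneous products, or $d^{1/3}$ sequential ones, are as good as the entire sample Hessian, and both exponents are optimal. The upper bounds come from new updates with self-conditioning sketches and depend only logarithmically on the condition number. The lower bounds hold for all methods. We also show that a single product per sample yields a Newton direction from $\widetilde O(d)$ samples, long before any method can learn the metric.
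\end{abstract}

\section{Introduction}

We determine how much data a stochastic quasi-Newton method needs in order to learn the inverse Hessian. The setting is the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with convex, twice differentiable losses and with $n$ so large that no example is drawn twice. Variable-metric methods for \eqref{eq:prob} take steps $x_{t+1}=x_t-\eta H_tg_t$, where $g_t$ estimates the gradient and the metric $H_t$ is meant to approximate $\nabla^2f(x_t)^{-1}$.

The methods in \cite{Byrd,Moritz} update the metric from one Hessian-vector product per minibatch $T_t$. Gower, Goldfarb and Richt\'arik \cite{GGR} proposed to get more out of each minibatch by computing a block sketch
\begin{equation}\label{eq:sketch}
Y_t=\nabla^2f_{T_t}(x_t)D_t,\qquad D_t\in\R^{d\times q}.
\end{equation}
They also proposed to form $D_t$ from a factor of the current metric, which they called self-conditioning. Their experiments show a clear benefit from $q>1$, but their convergence rate does not depend on $q$, and it does not show that $H_t$ approaches the inverse Hessian. This leaves the premise of the method unexamined. Are $q$ products with one sample worth more than one product with each of $q$ samples? How large must $q$ be before a sample has nothing more to give?

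To answer these questions we fix the point $x$ and write $A=\nabla^2f(x)$. The \emph{samples} $G_t=\nabla^2f_{T_t}(x)$ are modelled as i.i.d.\ positive semidefinite matrices with mean $A$. A method receives $q\le d$ products with $G_t$, after which $G_t$ is discarded. A \emph{block method} chooses all $q$ vectors at once, as in \eqref{eq:sketch}. A \emph{sequential method} sees each product before choosing the next vector. Both may use everything learned from earlier samples, with unlimited memory and computation. We call $H\succ0$ an \emph{$\epsilon$-metric} if the ratio of the extreme eigenvalues of $HA$ is at most $1+\epsilon$.

We measure the noise by the \emph{kurtosis}, the least $h$ with $\E(v^TG_tv)^2\le h(v^TAv)^2$ for all $v$. It is invariant under linear changes of variables, and is at most $3$ for least squares with Gaussian features of any covariance. Throughout, $c$ and $C$ denote positive absolute constants, $\kappa$ bounds the condition number of $A$, and $\widetilde O,\widetilde\Theta$ hide powers of $\log(dh\kappa/\epsilon)$.

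\subsection{Contributions}

\paragraph{(a) A quadratic law for block sketches.}
The minimax number of samples that a block method needs for an $\epsilon$-metric, $0<\epsilon\le1$, is
\[
\widetilde\Theta\Big(\frac{hd}{\epsilon^2}\Big(1+\frac{d}{q^2}\Big)\Big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $q\le\sqrt d$, a sketch of width $q$ is therefore worth $q^2$ products with separate samples. At $q=\sqrt d$ it is as good as the whole matrix.

\paragraph{(b) A cubic law for sequential products.}
For sequential methods and $\epsilon=1$, the minimax number of samples is
\[
\widetilde\Theta\Big(hd\Big(1+\frac{d}{q^3}\Big)\Big).
\]
Adaptivity within a sample gains one more factor of $q$, and no more. For quadratic losses the lower bound covers every method that evaluates $q$ gradients of each sample. It is the hardest result in the paper.

\paragraph{(c) Optimal updates.}
Both upper bounds are attained by adding a correction to the curvature term of block BFGS that makes it unbiased. Self-conditioning then reduces the dependence on $\kappa$ to a logarithm.

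\paragraph{(d) A direction is cheaper than a metric.}
With $q=1$, a simple rank-one method finds an approximate Newton direction from $\widetilde O(hd)$ samples (Theorem~\ref{thm:dir}). With that many samples and $\kappa\ge d$, no method with $q=1$ can guarantee a preconditioned condition number below $\sqrt d$, up to logarithms. In this regime, tracking the inverse Hessian is neither possible nor needed for a good step.

\subsection{Background and Related Work}

For a fixed matrix, sketched BFGS updates converge linearly to the inverse \cite{GR}, and scaled random sketches give rates independent of the condition number \cite{LYZ,LCL}. These results use exact Hessians. Subsampled Newton methods \cite{RM} and Hessian averaging \cite{NDM} allow sampling noise, but use each sampled Hessian in full. The online estimator in \cite{GPS} uses only a few random rows of each sample. Stochastic solvers such as \cite{ABH,Jain} use one product per sample and depend polynomially on $\kappa$. In our model the standard estimator $GZZ^T/q$, with Gaussian $Z$, leads to a bound of order $hd^2/q$ even when $A$ is well conditioned, and so shows no gain from grouping products. We know of no earlier lower bound that depends on $q$ in the way found here.

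The idea of removing a low-rank part before probing at random comes from Hutch++ \cite{Hutch} and its Nystr\"om variant \cite{PCK}, which estimate the trace of one matrix. Our block update is a matrix-valued relative of these. Its analysis uses an expected-residual inequality like the one for randomly pivoted Cholesky \cite{CETW}. We average with Minsker's estimator \cite{Minsker}, and Theorem~\ref{thm:dir} uses the log-determinant argument of online Newton methods \cite{HAK}.

Lower bounds for adaptive products with a \emph{single} random matrix appear in \cite{SER,BHSW,Chewi,DEM}. From this work we take the technique of revealing the matrix one query at a time and, from \cite{Chewi}, the representation of queries by polynomials. The reduction in \cite{Chewi} replaces $q$ queries by a Krylov space of dimension about $q^2$. That loss would spoil the exponent in (b), so we work with the $q$-dimensional query space itself.

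\section{Unbiased Curvature Updates}

Let $G\succeq0$, let $z,z_1,z_2,\dots$ be independent $N(0,I_d)$ vectors, and write $\Sym(X)=(X+X^T)/2$. Starting from $S_0=0$, define
\begin{equation}\label{eq:nys}
r_j=Gz_j-S_{j-1}z_j,\qquad S_j=S_{j-1}+\frac{r_jr_j^T}{z_j^Tr_j},\qquad R_j=G-S_j,
\end{equation}
with $0/0=0$. If $Z=[z_1,\dots,z_j]$, then $S_j=GZ(Z^TGZ)^\dagger Z^TG$. This is the term that block BFGS adds to its Hessian estimate. It underestimates $G$, since $0\preceq R_j\preceq G$. Our updates add an unbiased estimate of the missing part.

\paragraph{(a) Block update.} From the sketch $G[z_1,\dots,z_q]$ we form
\begin{equation}\label{eq:block}
\widehat G=\frac1q\sum_{j=1}^q\big(S_{j-1}+\Sym(r_jz_j^T)\big).
\end{equation}

\paragraph{(b) Sequential update.} Let $q\ge3$ and $p=\lfloor q/3\rfloor$. Run \eqref{eq:nys} for $p$ steps, and set $R=R_p$ and $b=32p^{-2}\sum_{j\le p}z_j^TGz_j$. With $T_m$ the Chebyshev polynomials, let
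\[
\varphi(x)=\frac{4\sqrt b}{\pi}\sum_{m=1}^p\frac{1-T_m(1-2x/b)}{4m^2-1},\qquad e(x)=x-\varphi(x)^2,
\]
where $\varphi=0$ if $b=0$. With $2p$ further products we form
\begin{equation}\label{eq:seq}
\widehat G=S_p+\varphi(R)zz^T\varphi(R)+\Sym\big(e(R)zz^T\big).
\end{equation}
The polynomial $\varphi$ approximates the square root on $[0,b]$, so $\varphi(R)z$ is nearly a draw from $N(0,R)$. Only the small remainder $e(R)$ is left to the noisy last term.

\section{Self-Conditioning Method}

We keep the metric in factored form $H=LL^T$ and apply the updates to $L^TG_tL$. In the block case this is the sketch \eqref{eq:sketch} with $D_t=L[z_1,\dots,z_q]$. To handle heavy tails, we apply $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ to the eigenvalues of each estimate before averaging. The result is Algorithm~\ref{alg:main}, in which $\lambda I\preceq A\preceq\Lambda I$ and $\kappa=\Lambda/\lambda$.

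\begin{algorithm}[ht]
\begin{algorithmic}
\STATE {\bf inputs:} $\epsilon,\delta\in(0,1]$, variance bound $v$
\STATE {\bf initialize:} $L=\Lambda^{-1/2}I$, $K=\lceil\log_2\kappa\rceil$
\FOR{$k=0,\dots,K$}
\STATE Set $s=1/4$ if $k<K$, and $s=\epsilon/6$ if $k=K$
\STATE Set $m=\lceil 2vs^{-2}\log(2d(K+1)/\delta)\rceil$
\STATE For $m$ fresh samples $G_t$, apply \eqref{eq:block} or \eqref{eq:seq} to $L^TG_tL$ to get $\widehat G_t$
\STATE Set $\widehat A=\frac{v}{ms}\sum_{t=1}^m\psi(s\widehat G_t/v)$ and $L\leftarrow L(\widehat A+sI)^{-1/2}$
\ENDFOR
\STATE {\bf output:} $H=LL^T$
\end{algorithmic}
\caption{Self-Conditioning Metric Learning}\label{alg:main}
\end{algorithm}

Each $\widehat G_t$ has rank $O(q)$. Apart from the products, the cost is $O(d^2q)$ operations per sample and $O(d^3)$ per outer iteration.

\subsection{Computing a Single Direction}

If only the Newton direction $A^{-1}g$ for one vector $g\ne0$ is wanted, we sketch along the current guess of it. Starting from $B_0=\lambda I$, set
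\begin{equation}\label{eq:dir}
s_t=\frac{B_{t-1}^{-1}g}{g^TB_{t-1}^{-1}g},\qquad y_t=G_ts_t,\qquad B_t=B_{t-1}+\frac{y_ty_t^T}{s_t^Ty_t}.
\end{equation}
This takes one product and $O(d^2)$ operations per sample.

\section{Convergence}

\begin{assumption}\label{ass}
The samples are i.i.d.\ and positive semidefinite, with kurtosis at most $h$ and mean $A$ satisfying $\lambda I\preceq A\preceq\Lambda I$. The numbers $h$, $\lambda>0$ and $\Lambda$ are known.
\end{assumption}

The following lemma is proved in Section~\ref{sec:var}.

\begin{lemma}\label{lem:var}
Let $G\succeq0$ be random, with kurtosis at most $h$ and $\E G\preceq I$.
\begin{enumerate}
\item[(a)] The update \eqref{eq:block} has $\E\widehat G=\E G$ and $\norm{\E\widehat G^2}\le v_{\rm blk}:=hd(1+9d/q^2)$.
\item[(b)] Except with probability $2e^{-cq}$, the update \eqref{eq:seq} equals a symmetric matrix $\widetilde G$ with $\E\widetilde G=\E G$ and $\norm{\E\widetilde G^2}\le v_{\rm seq}:=Chd(1+d/q^3)$.
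\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} with update \eqref{eq:block} and $v=v_{\rm blk}$ uses
\[
N\le Cv\,(\log\kappa+\epsilon^{-2})\log\big(2d(K+1)/\delta\big)
\]
samples, and with probability at least $1-\delta$ its output satisfies $A\preceq H^{-1}\preceq(1+\epsilon)A$. With update \eqref{eq:seq} and $v=v_{\rm seq}$, the same holds with probability at least $1-\delta-2Ne^{-cq}$.
\end{theorem}

If $q$ is too small for $2Ne^{-cq}\le\delta$, then $q$ is logarithmic and we can use the block update instead. So $\widetilde O(v_{\rm seq}/\epsilon^2)$ samples suffice for sequential methods for every $q$.

\begin{proof}
Minsker's inequality \cite{Minsker} states that i.i.d.\ symmetric $d\times d$ matrices $X_t$ with $\norm{\E X_t^2}\le v$ satisfy, for all $\theta,s>0$,
\[
\mathbb P\Big(\Big\|\frac1{m\theta}\sum_{t=1}^m\psi(\theta X_t)-\E X_1\Big\|\ge s\Big)\le2d\,e^{-m\theta s+m\theta^2v/2}.
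\]
Let $M_k=(LL^T)^{-1}$ at the start of iteration $k$, and suppose that $A\preceq M_k$, as is true for $k=0$. Then Lemma~\ref{lem:var} applies to $L^TG_tL$. Taking $\theta=s/v$ gives $\norm{\widehat A-L^TAL}\le s$, except with probability $\delta/(K+1)$. Since $M_{k+1}=L^{-T}(\widehat A+sI)L^{-1}$, we get
\[
A\preceq M_{k+1}\preceq A+2sM_k .
\]
As $M_0\preceq\kappa A$, induction gives $M_k\preceq(2+2^{-k}\kappa)A$ for $k\le K$. Thus $M_K\preceq3A$ and $M_{K+1}\preceq(1+\epsilon)A$. For \eqref{eq:seq}, apply this argument to $\widetilde G_t$ and take a union bound over the events $\widehat G_t\ne\widetilde G_t$.
\end{proof}

\begin{theorem}\label{thm:dir}
Under Assumption~\ref{ass}, run \eqref{eq:dir} for $N$ steps and choose $t$ uniformly from $\{1,\dots,N\}$. Then
\[
\E\,\frac{(g^Ts_t)^2}{(s_t^TAs_t)(g^TA^{-1}g)}\ge1-3\eta,\qquad\text{where }\ \eta=\sqrt{\frac{hd\log(1+N\kappa)}{N}}.
\]
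\end{theorem}

If $f$ is quadratic and $g=\nabla f(x)$, an exact line search along $s_t$ therefore multiplies $f(x)-\min f$ by at most $3\eta$ in expectation.

\begin{proof}
We may assume $\eta\le1/3$, and then $1/N\le\eta$. Let $\phi_t$ and $\phi_*$ be the minima of $s^TB_ts$ and $s^TAs$ over $g^Ts=1$. The ratio in the theorem is $c_t=\phi_*/(s_t^TAs_t)$. Write $B_t=B_{t-1}+a_ta_t^T$, so that $(a_t^Ts_t)^2=s_t^TG_ts_t$ and $a_ta_t^T\preceq G_t$. Put $l_t=a_t^TB_{t-1}^{-1}a_t$ and $e_t=l_t/(1+l_t)$. Since $s_t$ attains $\phi_{t-1}$,
\[
\phi_t\ge\phi_{t-1}+\min_{w\in\R^d}\big\{w^TB_{t-1}w+(a_t^T(s_t+w))^2\big\}=\phi_{t-1}+(1-e_t)\,s_t^TG_ts_t .
\]
Let $\E_t$ denote expectation given the first $t-1$ samples, and let $u_t=\min\{1,\sqrt{h\,\E_te_t}\}$. By Cauchy--Schwarz and $e_t^2\le e_t$, the last term has $\E_t$-expectation at least $(1-u_t)s_t^TAs_t$. Also $\E B_N\preceq\lambda I+NA$, so $\E\phi_N\le(N+1)\phi_*$ and
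\[
\E\sum_te_t\le\E\sum_t\log(1+l_t)=\E\log\det(B_N/\lambda)\le d\log(1+N\kappa).
\]
For uniform $t$ we obtain $\E[(1-u_t)/c_t]\le1+1/N$ and $\E u_t\le\eta$. By Cauchy--Schwarz, $\E c_t\ge(\E\sqrt{1-u_t})^2/(1+1/N)\ge(1-\eta)^2/(1+\eta)\ge1-3\eta$.
\end{proof}

\section{Lower Bounds}

We hide a fixed matrix under isotropic noise. Let $\Pi$ range over orthogonal projectors of rank $\lfloor d/2\rfloor$. Consider random matrices $G_\Pi\succeq0$ with mean $I+\alpha\Pi$. We say that this family \emph{leaks at most $J$} if, for every deterministic rule for probing one sample, there is a law $\mathbb Q$ such that $\KL(\mathbb P_\Pi\|\mathbb Q)\le J$ for all $\Pi$. Here $\mathbb P_\Pi$ is the law of the answers on $G_\Pi$. The next two lemmas are proved in Sections~\ref{sec:blk} and~\ref{sec:seq}. We write $\ell=\log d$.

\begin{lemma}\label{lem:blk}
For all $\alpha>0$ and $q\le d$ there is a family with kurtosis at most $2$ that leaks at most $C\alpha^2q^2$ to block methods.
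\end{lemma}

\begin{lemma}\label{lem:seq}
Let $\alpha$ be an absolute constant, and let $q$ be a power of two with $q\ge C\ell$ and $q^3\ell^6\le cd$. There is a family with kurtosis at most $C$ that leaks at most $Cq^3\ell^6$ to sequential methods.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $d,h,\kappa\ge C$. Suppose that a randomized method uses $N$ samples and returns an $\epsilon$-metric with probability at least $2/3$ for every law satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For a block method and $0<\epsilon\le c\kappa$, we have $N\ge c\,hd\,\epsilon^{-2}(1+d/q^2)$.
\item[(b)] For a sequential method and $\epsilon=1$, we have $N\ge c\,hd\,\big(1+d/(q^3\log^9d)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Szarek's entropy bound for the Grassmannian \cite{Szarek}, there are $2^{d^2/5}$ projectors $\Pi$ whose pairwise distances in operator norm are at least an absolute constant $s_0$. Set $\alpha=2\epsilon/s_0^2\le\kappa-1$. For two of these projectors there is a unit vector $u\in\ker\Pi$ with $u^T\Pi'u\ge s_0^2$, and vice versa. So the extreme eigenvalues of $(I+\alpha\Pi)^{-1}(I+\alpha\Pi')$ have ratio at least $(1+2\epsilon)^2$, and no $H$ is an $\epsilon$-metric for both. A successful method thus identifies $\Pi$. By Fano's inequality, its answers have mutual information at least $cd^2$ with a uniformly chosen $\Pi$.

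Take a family with kurtosis at most $h_0\le h$ that leaks at most $J$. Let each sample be $(\lambda h/h_0)G_\Pi$ with probability $h_0/h$, and zero otherwise. This law has mean $\lambda(I+\alpha\Pi)$ and satisfies Assumption~\ref{ass}. Condition on the method's random seed and tell it which samples are zero. By the chain rule, the law of all its answers has divergence at most $NJh_0/h$ from a law that does not depend on $\Pi$. This bounds the mutual information, so
\begin{equation}\label{eq:fano}
N\ge c\,hd^2/(h_0J).
\end{equation}

The family $G_\Pi=aa^T$ with $a\sim N(0,I+\alpha\Pi)$ has kurtosis $3$. Comparing with $N(0,I)$ shows that it leaks at most $d\alpha^2/8$, even if $a$ is revealed. This gives the first term in (a) and (b). Lemma~\ref{lem:blk} gives the second term in (a). For (b), increase $q$ to the least power of two $\bar q\ge\max\{q,C\ell\}$. If $\bar q^3\ell^6\le cd$, use Lemma~\ref{lem:seq} in \eqref{eq:fano}. Otherwise the first term already dominates.
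\end{proof}

\section{Extensions}

The two laws are worst-case statements, and special families can be easier. For example, a rank-one sample is determined by a single generic product. The laws also concern a fixed point $x$, samples that are not revisited, and methods that may store a $d\times d$ matrix. It would be useful to have a version of Algorithm~\ref{alg:main} that follows a moving Hessian.

Two quantitative questions remain. We have proved the cubic lower bound only for constant $\epsilon$, whereas the upper bound scales as $\epsilon^{-2}$. Also, if the $q$ products are made in $k$ rounds, our results suggest the rate $hd(1+d/(kq^2))$. We have established it only for $k=1$ and $k=q$.

\section{Proof of Lemma~\ref{lem:var}}\label{sec:var}

By Cauchy--Schwarz, $\E[G_{ii}\,v^TGv]\le h\,\E G_{ii}\,\E v^TGv$. Summing over $i$ gives
\begin{equation}\label{eq:trG}
\E G^2\preceq\E[\tr(G)G]\preceq hd\,I .
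\end{equation}
For a fixed symmetric $R$, the inequality $\Sym(X)^2\preceq(XX^T+X^TX)/2$ and the Gaussian fourth moments give
\begin{equation}\label{eq:sym}
\E\Sym(Rzz^T)^2\preceq\tfrac{d+4}{2}R^2+\tfrac12\tr(R^2)I .
\end{equation}

\paragraph{(a)} Let $R\succeq0$ be nonzero and diagonal. Then $\E[Rzz^TR/z^TRz]$ is diagonal by sign symmetry. If $\zeta$ is the $i$th coordinate of $z$, Cauchy--Schwarz gives
\[
\E\frac{\zeta^2}{z^TRz}\ge\frac1{\E[\zeta^2z^TRz]}=\frac1{\tr R+2R_{ii}}\ge\frac1{3\tr R}.
\]
Hence $R^2\preceq3\tr(R)\,\E[Rzz^TR/z^TRz]$, and by rotation this holds for every $R\succeq0$. Applying it to $R_{j-1}$ and telescoping,
\begin{equation}\label{eq:tel}
\sum_{j=1}^q\E[R_{j-1}^2\mid G]\preceq3\tr(G)\sum_{j=1}^q\E[R_{j-1}-R_j\mid G]\preceq3\tr(G)G .
\end{equation}
Now $\widehat G=G+q^{-1}\sum_j(\Sym(R_{j-1}z_jz_j^T)-R_{j-1})$, and given $G$ the summands are martingale differences. So $\widehat G$ is unbiased, and \eqref{eq:trG}--\eqref{eq:tel} give $\E\widehat G^2\preceq hd(1+3(d+2)/q^2)I$.

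\paragraph{(b)} Fix $G\ne0$ and let $Z=[z_1,\dots,z_p]$. Then $\norm{R}$ is the maximum of $\norm{G^{1/2}u}^2$ over $\norm u\le1$ with $Z^TG^{1/2}u=0$. If $\norm R>b_0:=16\tr(G)/p$, then $\ker Z^T$ meets the set $\mathcal S$ of unit vectors in $\{b_0^{-1/2}G^{1/2}u:\norm u\le1\}$. This set has Gaussian width $w\le\sqrt p/4$. Gordon's theorem \cite{Gordon} states that $\min_{v\in\mathcal S}\norm{Z^Tv}\ge p/\sqrt{p+1}-w-s$ except with probability $e^{-s^2/2}$. So $\norm R\le b_0$ except with probability $e^{-cp}$. The variables $z_j^TGz_j$ are nonnegative, with mean $\tr G$ and second moment at most $3(\tr G)^2$. The lower Chernoff bound gives $b\ge b_0$ except with probability $e^{-cp}$.

Define $\widetilde G$ by \eqref{eq:seq} with $b$ replaced by $\tilde b=\max\{b,\norm R\}$. It equals $\widehat G$ except with probability $2e^{-cp}$, and $\E[\tilde b\mid G]\le C\tr(G)/p$. Its mean over $z$ is $S_p+\varphi(R)^2+e(R)=G$.

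Under the substitution $x=\tilde b\sin^2\phi$, the function $\varphi/\sqrt{\tilde b}$ is the $p$th partial sum of the Fourier series
\[
|\sin\phi|=\frac4\pi\sum_{m\ge1}\frac{1-\cos2m\phi}{4m^2-1}.
\]
The terms are nonnegative and the tail is at most $1/p$. So on $[0,\tilde b]$ we have $\varphi(x)^2\le x$ and $0\le e(x)\le2\sqrt{\tilde bx}/p$. Therefore $\varphi(R)^2\preceq G$ and $e(R)^2\preceq4\tilde bp^{-2}G$.

Given $G$, the first two terms of $\widetilde G$ have second moments at most $\tr(G)G$ and $3\tr(G)G$. By \eqref{eq:trG}, $\E e(R)^2\preceq Chd\,p^{-3}I$, so by \eqref{eq:sym} the third term has second moment at most $Chd^2p^{-3}I$. The claim follows from $(X_1+X_2+X_3)^2\preceq3\sum_iX_i^2$ for symmetric $X_i$. \qed

\section{Proof of Lemma~\ref{lem:blk}}\label{sec:blk}

Let $X$ be a standard Gaussian $d\times(d+q+4)$ matrix, let $W=(q+3)(XX^T)^{-1}$, and put $G_\Pi=W+\alpha\Pi$. For a unit vector $v$, $v^TWv$ has the law of $(q+3)/\chi^2_{q+5}$. Its mean is $1$ and its second moment is $(q+3)/(q+1)\le2$. Adding $\alpha\Pi$ does not increase the kurtosis.

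We may take the sketch to be orthonormal and, by rotational invariance, to consist of the first $q$ coordinate vectors. The answer is then $(U+\Delta,\,Y+\Delta')$. Here $U,Y$ are the top and bottom blocks of the first $q$ columns of $W$, and $\Delta\succeq0$, $\Delta'$ are the same blocks of $\alpha\Pi$.

Let $P=U^{-1}$, $n_1=2q+4$ and $n_2=3q+4$. Write $\mathcal W(n,\Sigma)$ for the $q\times q$ Wishart law. By the partition theorem for Wishart matrices \cite[Theorem 3.2.10]{Muirhead}, $(q+3)P\sim\mathcal W(n_1,I)$, and $P$ is independent of
\[
YP=-(X_2X_2^T)^{-1}X_2X_1^T,
\]
where $X_1$ holds the first $q$ rows of $X$ and $X_2$ the others. Integrating out $X_2$ shows that $YP$ has density proportional to $\det(I+\beta^T\beta)^{-(d+2q+4)/2}$ at $\beta$. This is also the density of a $(d-q)\times q$ matrix with independent $N(0,\Omega^{-1})$ rows, where $\Omega\sim\mathcal W(n_2,I)$. We can therefore generate $U$ first, then $\Xi\sim\mathcal W(n_2,U^{-2})$, and then $Y$ with independent $N(0,\Xi^{-1})$ rows.

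Reveal $\Xi$ as well, and let $\mathbb Q$ be the law for $\alpha=0$. The divergence is a sum of three terms, one for each stage. The density of $U$ is proportional to $\det(U)^{-(n_1+q+1)/2}e^{-(q+3)\tr U^{-1}/2}$, so the first term is
\[
\tfrac{n_1+q+1}{2}\,\E\log\det(I+\Delta P)+\tfrac{q+3}{2}\,\E\tr\big((U+\Delta)^{-1}-P\big).
\]
Use $\log\det(I+\Delta P)\le\tr\Delta P$ and $(U+\Delta)^{-1}\preceq P-P\Delta P+P\Delta P\Delta P$. The terms linear in $\Delta$ cancel, because $(q+3)\E P^2=(n_1+q+1)\E P$. What remains is at most $\frac12(q+3)q\alpha^2\E\norm P^3$.

The second term compares $\mathcal W(n_2,U^{-2})$ with $\mathcal W(n_2,(U+\Delta)^{-2})$. It equals
\[
\tfrac{n_2}2\,\E\big[\norm{I+\Delta P}_F^2-q-2\log\det(I+\Delta P)\big]\le n_2\,\E\norm{\Delta P}_F^2,
\]
since $\Delta P$ has nonnegative eigenvalues and $t-\log(1+t)\le t^2/2$ for $t\ge0$. The third term comes from a Gaussian shift and equals $\frac{n_2}2\E\norm{\Delta'P}_F^2$. Finally, $\norm\Delta,\norm{\Delta'}\le\alpha$ and $\E\norm P^3\le C$, so the sum is at most $C\alpha^2q^2$. \qed

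\section{Proof of Lemma~\ref{lem:seq}}\label{sec:seq}

A sequential method can apply a polynomial filter to find vectors on which the noise is small. We choose a noise spectrum that resists such filters. We then bound how many quiet vectors $q$ queries can produce, and show that only these vectors carry information.

\subsection{The hard family}

Let $x_2=d/q$ and $x_1=d/q^2$, and let $x_0$ be the largest number $2^{-i}x_1$ not exceeding $d/(q^3\ell^4)$. By hypothesis, $\ell^2/x_0$ is below a small constant of our choice. A GOE matrix of size $r$ is symmetric, with independent centered Gaussian entries of variance $1/r$ above the diagonal and $2/r$ on it. For each $a=x_0,2x_0,4x_0,\dots,x_2/2$ we define a block $B_a$.
\begin{itemize}
\item If $a<x_1$, then $B_a$ is diagonal. Its eigenvalues are the $q$ Chebyshev nodes of $[a,2a]$, each with multiplicity $16d/(aq)\ge16q$.
\item If $a\ge x_1$, then $B_a=\frac a2(3I+\Gamma_a)$, where $\Gamma_a$ is a GOE matrix of size $C_1d/a$ and $C_1\ge16$ is a large integer constant.
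\end{itemize}
The blocks have total size at most $Cd/x_0\le d/2$. Let $B$ be their direct sum, padded with a zero block to size $d$. Let $O$ be a Haar orthogonal matrix and $\Gamma_0$ a GOE matrix of size $d$, with all these matrices independent. Put $W=OBO^T+3I+\Gamma_0$.

Let $\mathcal E$ be the event that all the GOE matrices have norm at most $5/2$. On $\mathcal E$ we have $W\succeq0$, and each of the $O(\ell)$ blocks has trace between $cd$ and $Cd$. Given $\mathcal E$, the matrix $W$ is rotationally invariant, so its mean is $\omega I$ with $\omega\le C\ell$. Given its spectrum, $\E(v^TWv)^2\le3(\tr W/d)^2$ for unit $v$, so its kurtosis is bounded. Our family is $W/\omega+\alpha\Pi$, conditioned on $\mathcal E$.

Conditioning on an event of probability at least $1/2$ changes a divergence $J$ to at most $2J+2$. Indeed, the density grows by at most a factor $2$, and the negative part of a log-likelihood ratio has mean at most $1/e$. So it suffices to bound the leak of the unconditioned matrix
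\[
G=OBO^T+E,\qquad E=3I+\Gamma_0+\alpha\omega\Pi .
\]
Below we list $O(q\ell)$ events, including $\mathcal E$. Each fails with probability at most $Cqe^{-cq}$ by standard Gaussian bounds \cite{DS}. As $q\ge C\ell$, their intersection, the \emph{good event}, has probability at least $1-d^{-2}$.

\subsection{Queries as polynomials}

We may assume that the queries $v_1,\dots,v_q$ are orthonormal. Let $u_j=O^Tv_j$, and reveal $O$ only as needed. Before step $j$ it is known on $\spn(u_{<j},Bu_{<j})$ and is Haar distributed on the complement. So the component of $u_j$ in this complement has a uniform direction. We generate that direction by projecting a fresh vector $z_j\sim N(0,I/d)$. We then generate $OBu_j$ in the same way from independent randomness. In this construction $B$ is accessed only through the products $Bu_j$, and $u_j\in\spn(z_j,u_{<j},Bu_{<j})$.

Let $Z=[z_1,\dots,z_q]$. For a polynomial $p$ with values in $\R^q$ and coordinates $p^{(i)}$, put $\iota(p)=\sum_ip^{(i)}(B)z_i$. By induction $u_j=\iota(p_j)$, where
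\[
p_j\in\mathcal U_{j-1},\qquad\mathcal V_j=\spn(p_1,\dots,p_j),\qquad\mathcal U_j=\R^q+x\mathcal V_j .
\]
The $p_j$ are linearly independent and have degree less than $q$, and $p_j$ depends on $B$ only through $Bu_{<j}$.

The map $\tau p=(p-p(0))/x$ is nilpotent on $\mathcal V_q$, and $p(t)=((I-t\tau)^{-1}p)(0)$. Since $\det(I-t\tau)=1$, each minor of $(I-t\tau)^{-1}$ is, up to sign, a minor of $I-t\tau$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:deg}
\deg\det\big(P(t)^TP(t)\big)\le2q\quad\text{for every matrix $P$ with columns in $\mathcal V_q$.}
\end{equation}
It is important that this bound does not grow with the number of columns.

Let $\xi$ be a Chebyshev node or $0$, and let $Z_\xi$ be the corresponding rows of $Z$. In these rows $\iota(p)$ equals $Z_\xi p(\xi)$. Similarly let $Z_a$ be the rows of a GOE block. On the good event, each of these submatrices, with $m\ge16q$ rows, has all its singular values in $[\frac12,\frac32]\sqrt{m/d}$. The diagonal block $B_a$ then contributes at least $(4a/q)\sum_\xi\norm{p(\xi)}^2$ to $\norm{B\iota(p)}^2$. Gauss--Chebyshev quadrature is exact for $\norm p^2$, and the arcsine density on $[a,2a]$ is at least $2/(\pi a)$. Hence
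\begin{equation}\label{eq:low}
\norm{B\iota(p)}^2\ge\int_{x_0}^{x_1}\norm{p(t)}^2dt\qquad(p\in\mathcal V_q).
\end{equation}
We give $\mathcal V_q$ the norm $\norm{B\iota(p)}$ and let $F(t):\mathcal V_q\to\R^q$ be evaluation at $t$. We write $\norm{\wedge^kX}$ for the product of the $k$ largest singular values of $X$.

\subsection{The GOE blocks}

We show that on the good event
\begin{equation}\label{eq:high}
\log\norm{\wedge^kF(t)}\le Ck\ell+Cq\ell\sqrt{t/x_2}\qquad(x_1\le t\le x_2,\ 1\le k\le q).
\end{equation}
Fix a GOE block $B_a$ of size $r$. Write $\Gamma=\Gamma_a$ and $\delta=\sqrt{q/r}=\sqrt{a/(C_1x_2)}$. Let $V_j$ and $U_j$ be the restrictions of $\iota(\mathcal V_j)$ and $\iota(\mathcal U_j)$ to this block. Thus $U_0$ is the range of $Z_a$, $V_j\subset U_{j-1}$, and $U_j=U_{j-1}+\Gamma V_j$.

Suppose inductively that $\dim U_{j-1}=q+j-1=\dim\mathcal U_{j-1}$. Then $\dim V_j=j$, and we let $e_j$ be a unit vector in $V_j$ orthogonal to $V_{j-1}$. Given the past, the compression of $\Gamma$ to $V_{j-1}^\perp$ is still Gaussian with its original law. So
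\[
\Gamma e_j=\sum_{i<j}(e_j^T\zeta_i)e_i+\nu_je_j+\zeta_j,
\]
where $\nu_j\sim N(0,2/r)$ and $\zeta_j\sim N(0,I/r)$ on $V_j^\perp$ are fresh. Write the component of $\zeta_j$ orthogonal to $U_{j-1}$ as $b_jg_j$, with $\norm{g_j}=1$. Almost surely $b_j>0$, which continues the induction.

Define $\Phi e_j=\frac12\nu_je_j+\zeta_j$ and $\Psi e_j=g_j$, with both maps zero on $V_q^\perp$. Then $\Gamma=\Phi+\Phi^T$ on $V_q$, and $(\Phi-\Psi)e_j=(b_j-1)g_j+n_j$ with $n_j\in U_{j-1}$. Extend an orthonormal basis of $U_0$ by $g_1,\dots,g_q$. In these $2q$ coordinates $n_j$ is, given the past, centered Gaussian with covariance at most $I/r$. A union bound over nets of the unit spheres in $\R^{2q}$ and $\R^q$ gives $\norm{[n_1,\dots,n_q]}\le C\delta$. Also $rb_j^2\sim\chi^2_{r-q-j+1}$. So on the good event
\[
\norm{\Phi-\Psi}\le C\delta,\qquad|b_j-1|\le C\delta\le\tfrac12 .
\]

Let $t\in[a,2a]$ and $y=2t/a-3\in[-1,1]$. Write $y=\mu+\bar\mu$ with $|\mu|=1$. Consider the maps $M=\Psi^T(\Gamma-yI)$ and $\Sigma=\Psi^T$ from $V_q$ to itself. In the basis $(e_j)$, $M$ is triangular with diagonal $(b_j)$, and $\Sigma$ is a strictly triangular contraction. Moreover $\norm{M-M_0}\le C\delta$, where
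\[
M_0=I-y\Sigma+\Sigma^2,\qquad M_0^{-1}=\frac{\mu X-\bar\mu\bar X}{\mu-\bar\mu},\qquad X=(I-\mu\Sigma)^{-1}.
\]
The matrix $X+X^*$ is positive semidefinite with trace $2q$, and $X-I$ is its strictly triangular part. Triangular truncation increases the nuclear norm $\norm\cdot_1$ by at most a factor $C\log q$ \cite{KP}. As $|\mu-\bar\mu|\ge\sqrt3$, we get $\norm{M_0^{-1}}_1\le Cq\ell$.

Write $M=M_0(I+K)$. Then $\norm K_1\le Cq\ell\delta$ and $\det(I+K)=\prod_jb_j\ge e^{-Cq\delta}$. Hence for every $0\le i\le q$,
\begin{equation}\label{eq:wedge}
\norm{\wedge^i(I+K)^{-1}}=\frac{\norm{\wedge^{q-i}(I+K)}}{\det(I+K)}\le e^{Cq\ell\delta}.
\end{equation}

Let $p\in\mathcal V_q$, and let $u$ be the restriction of $\iota(p)$ to the block. Then $\norm u\le\norm{B\iota(p)}$, because $B_a\succeq(a/4)I\succeq I$. The quotient $(p-p(t))/(x-t)=\tau(I-t\tau)^{-1}p$ lies in $\mathcal V_q$. So $u=Z_ap(t)+(\Gamma-yI)w$ for some $w\in V_q$. Applying $\Psi^T$ gives $\Psi^Tu=Mw$, and therefore
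\[
p(t)=Z_a^\dagger\big(u-(\Gamma-yI)(I+K)^{-1}M_0^{-1}\Psi^Tu\big).
\]
Thus $F(t)$ is the map $I\oplus(I+K)^{-1}$ composed on both sides with maps of norm at most $d^C$. Together with \eqref{eq:wedge} this proves \eqref{eq:high}.

\subsection{Few vectors are quiet}

We next show that on the good event
\begin{equation}\label{eq:F}
\norm{F(x)}_F^2\le C/x_0\qquad(0\le x\le x_1/4).
\end{equation}
Fix such an $x$ and a nonzero singular value $\sigma_k$ of $F(x)$. Let the columns of $P$ be the top $k$ right singular vectors, and put $D(t)=\det(P(t)^TP(t))$. Then $D(x)\ge\sigma_k^{2k}$. Set $\eta=\min\{k^2x_0,\,x_1/\ell^2\}\ge x_0$.

Consider the complement of the interval $[x+\eta,x_2]$ in the Riemann sphere. Its Green function with pole at infinity is at most $C\sqrt{\eta/x_2}$ at $x$. Its harmonic measure seen from $x$ has density \cite{ST}
\[
\varrho(t)=\frac{\sqrt{\eta(x_2-x)}}{\pi(t-x)\sqrt{(t-x-\eta)(x_2-t)}} .
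\]
By \eqref{eq:deg}, $\log|D|$ minus $2q$ times the Green function is subharmonic on this domain. Hence
\begin{equation}\label{eq:bw}
k\log\sigma_k^2\le\int_{x+\eta}^{x_2}\varrho\log D\,dt+Cq\sqrt{\eta/x_2}.
\end{equation}

On $[x_1,x_2]$ we have $\varrho(t)\le C\sqrt{\eta x_2}\,t^{-3/2}(x_2-t)^{-1/2}$. This range thus has harmonic measure $\theta\le C\sqrt{\eta/x_1}\le C/\ell$, and the integral of $\varrho\sqrt{t/x_2}$ over it is at most $C\ell\sqrt{\eta/x_2}$. By \eqref{eq:high} it contributes at most $Ck+Cq\ell^2\sqrt{\eta/x_2}$ to \eqref{eq:bw}.

On $[x+\eta,x_1]$ the probability density $\varrho_1=\varrho/(1-\theta)$ is at most $C\sqrt\eta\,(t-x)^{-1}(t-x-\eta)^{-1/2}$. So $\int\varrho_1\log\varrho_1\le2\log\int\varrho_1^{3/2}\le\log(C/\eta)$. Apply the concavity of $\log\det$ to $P^TP/\varrho_1$, and use \eqref{eq:low}:
\[
\int\varrho_1\log D\le\log\det\int_{x+\eta}^{x_1}P^TP\,dt+k\int\varrho_1\log\varrho_1\le k\log(C/\eta).
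\]
Multiplying by $1-\theta$ changes the right side by at most $Ck$, since $1\le\eta\le d$.

Our choice of $x_0$ ensures that $q\ell^2\sqrt{\eta/x_2}\le k$. So \eqref{eq:bw} gives $\sigma_k^2\le C/\eta$. Summing over $k$ gives $\norm{F(x)}_F^2\le C/x_0+Cq\ell^2/x_1$, which is \eqref{eq:F}.

Now let $w_j$ minimize $\norm{Bw}$ over $u_j+\spn(u_{<j})$, and set
\[
\gamma_j=\norm{Bw_j},\qquad\beta_j=\operatorname{dist}\big(Bu_j,\spn(u_{\le j},Bu_{<j})\big).
\]
The vectors $Bw_j/\gamma_j$ are orthonormal, so the $w_j/\gamma_j$ correspond to an orthonormal basis of $\mathcal V_q$. Split the coordinates into those belonging to some $\xi\le x_1/4$, including $\xi=0$, and the remaining $O(q^2)$ coordinates. On the latter, $B\succeq(x_1/4)I$, and the rows of $Z$ have squared Frobenius norm at most $Cq^3/d$. On the former we use \eqref{eq:F}, together with $\sum_\xi\norm{Z_\xi}^2\le C$ and $\sum_\xi\xi\norm{Z_\xi}^2\le C\ell$. This gives
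\begin{align}
\sum_j\frac{\norm{w_j}^2}{\gamma_j^2}&\le\sum_{\xi\le x_1/4}\norm{Z_\xi}^2\norm{F(\xi)}_F^2+\frac{16q}{x_1^2}\le\frac C{x_0},\label{eq:quiet}\\
\Big(\sum_j\frac{\norm{Z^TBw_j}^2}{\gamma_j^2}\Big)^{1/2}&\le\sum_{\xi\le x_1/4}\xi\norm{Z_\xi}^2\norm{F(\xi)}_F+C\sqrt{\frac{q^3}d}\le\frac{C\ell}{\sqrt{x_0}}.\nonumber
\end{align}
We have $\spn(u_{\le j},Bu_{<j})\subset\spn(Z,Bu_{<j})$ and $Bw_j\perp Bu_{<j}$. Projecting $Z$ off $Bu_{<j}$ leaves the rows $Z_0$ unchanged, so its least singular value stays above $8^{-1/2}$. It follows that $\gamma_j^2-\beta_j^2\le8\norm{Z^TBw_j}^2$, and
\begin{equation}\label{eq:fresh}
\sum_j\big(1-\beta_j^2/\gamma_j^2\big)\le C\ell^2/x_0\le\tfrac12 .
\end{equation}
Since $\norm{w_j}\ge1$ and $\norm B\le d$, the bounds \eqref{eq:quiet} and \eqref{eq:fresh} also give $1\le\beta_j\le d$.

\subsection{The information in one answer}

By symmetry of $G$, the only new part of the $j$th answer is the projection $y_j$ of $Gv_j$ onto $\spn(v_{<j})^\perp$. We define $\mathbb Q$ by giving the law of $y_j$ conditional on the earlier answers. Let $\mathcal S=\spn(v_{\le j},Gv_{<j})$, which has dimension less than $2q$. The component of $y_j$ in $\mathcal S$ is $N(0,d^4I)$. Independently, the component in $\mathcal S^\perp$ is $N(0,\sigma^2I)$, where $d\sigma^2$ is uniform on the grid $\{(1+1/d)^i:0\le i\le6d\ell\}$. This law does not depend on $\Pi$.

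Let $\mathcal F_j$ be generated by $B$, $u_{\le j}$, $OBu_{<j}$ and $\Gamma_0v_{<j}$. It determines the earlier answers. Let $J_j$ be the divergence of the law of $y_j$ given $\mathcal F_j$ from its conditional law under $\mathbb Q$. By the chain rule and convexity, $\KL(\mathbb P_\Pi\|\mathbb Q)\le\sum_j\E J_j$.

Given $\mathcal F_j$, the vector $y_j$ is a translate of $\beta_j\vartheta+\zeta$. Here $\vartheta$ is uniform on the unit sphere of $\mathcal K=O\spn(u_{\le j},Bu_{<j})^\perp$, a space of dimension $m\ge d-2q$. The vector $\zeta$ is the new part of $\Gamma_0v_j$. It is an independent centered Gaussian, with variance $2/d$ along $v_j$ and $1/d$ in the other directions of $\spn(v_{<j})^\perp$.

Put $\rho_j=d^{-4}\E[\norm{y_j}^2\mid\mathcal F_j]$, so that $\E\rho_j\le C$. The entropy of $y_j$ is at least that of $\zeta$. Using a grid point with $\sigma^2\in[d^4,2d^4]$, we always have
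\begin{equation}\label{eq:crude}
J_j\le Cd\ell+\rho_j .
\end{equation}

When $1\le\beta_j\le d$ we can do better. The component of $\beta_j\vartheta+\zeta$ in $\mathcal K$ is spherically symmetric. If $s$ is its squared length, its differential entropy is
\[
\operatorname{Ent}(s)+\log\frac{\pi^{m/2}}{\Gamma(m/2)}+\Big(\frac m2-1\Big)\E\log s,
\]
where $\Gamma(\cdot)$ is the gamma function. The variable $ds$ is noncentral chi-squared, with density at most $1/2$, so $\operatorname{Ent}(s)\ge-\ell$. Since $\log\norm\cdot$ is subharmonic, $\E\log s\ge\log\beta_j^2$. The other coordinates are fewer than $2q$ independent Gaussians. By Stirling's formula,
\begin{equation}\label{eq:ent}
\operatorname{Ent}(y_j\mid\mathcal F_j)\ge\tfrac d2\log(2\pi e\beta_j^2/d)-Cq\ell .
\end{equation}

The vector $Ow_j$ is $\mathcal F_j$-measurable and lies in $v_j+\spn(v_{<j})$. So $\operatorname{dist}(y_j,\mathcal S)\le\norm{GOw_j}$. Define $t_j$ by $\E[\norm{GOw_j}^2\mid\mathcal F_j]=\beta_j^2(1+t_j)$. Using a grid point with $\beta_j^2\le d\sigma^2\le(1+1/d)\beta_j^2$, the cross-entropy against $\mathbb Q$ is at most
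\[
\tfrac d2\log(2\pi\beta_j^2/d)+\tfrac d2(1+t_j)+Cq\ell+\rho_j .
\]
Subtracting \eqref{eq:ent} gives
\begin{equation}\label{eq:fine}
J_j\le dt_j/2+Cq\ell+\rho_j .
\end{equation}

It remains to bound $t_j$. We have $GOw_j=OBw_j+EOw_j$. The first term is $\beta_j\vartheta$ plus an $\mathcal F_j$-measurable vector of squared length $\gamma_j^2-\beta_j^2$. The second is $\zeta$ plus an $\mathcal F_j$-measurable vector, whose length on the good event is at most $C\ell\norm{w_j}$. Since $\vartheta$ and $\zeta$ are centered and independent, on the good event
\[
\beta_j^2t_j\le2(\gamma_j^2-\beta_j^2)+C\ell^2\norm{w_j}^2 .
\]
By \eqref{eq:quiet} and \eqref{eq:fresh}, $\sum_jt_j\le C\ell^2/x_0$ on that event. Using \eqref{eq:fine} there and \eqref{eq:crude} on its complement, we conclude that
\[
\KL(\mathbb P_\Pi\|\mathbb Q)\le Cd\ell^2/x_0+Cq^2\ell\le Cq^3\ell^6.\qquad\qed
\]

\end{document}
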